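# A Short Proof of the Rademacher Bound for Penalized Multiclass Semi-Supervised Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the generalization bound of Maximov, Amini and Harchaoui for multiclass classifiers trained with a cluster-based penalty. We obtain their constants, for all hypotheses and all sample sizes. One pointwise inequality splits the error into three losses, and one monotone functional controls all three, so no risk bound for individual clusters is needed. The argument also shows how the stability assumption has to be read. With a universal stability constant, as in the original definition, the bound holds as printed. With a constant valid only for the sampling distribution the bound can fail, and we prove it with an explicit correction term.

## 1. Introduction

In semi-supervised learning, a few labeled examples are supplemented by many unlabeled ones. We observe a sample $S_\ell$ of $n$ pairs drawn i.i.d. from a distribution $\mathcal D$ on $\mathcal X\times\mathcal Y$, and an independent sample $S_u$ of $u$ points drawn i.i.d. from the marginal $\mathcal D_{\mathcal X}$. Under the cluster assumption, $S_u$ helps by revealing regions in which only a few classes compete.

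Maximov, Amini and Harchaoui (2018), cited below as MAH, quantified this effect. Their Theorem 3 says that on clusters dominated by $\kappa$ of the $K$ classes, the labeled sample pays for only $\kappa$ classes, while the unlabeled sample pays for the rest. Their proof conditions on each cluster in turn. It estimates the cluster's mass by an empirical Bernstein inequality, applies two different generalization theorems inside the cluster, and adds up the results.

We work on the whole space instead. The quantity we study is the uniform deviation of a loss class minus twice its empirical Rademacher sum. This quantity can only decrease when a point is added to the sample. That one property gives deviations that scale with the mass of the relevant region. It also accounts for the regions being chosen from the data, which the original proof does not address.

Section 2 recalls the algorithm, and Section 3 states the lemmas and the theorem. Section 4 compares the argument with earlier work. Section 5 shows that the stability assumption cannot simply be weakened. The proofs are in Appendix B.

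**Table 1: Notation**

| Symbol | Meaning |
|---|---|
| $K$, $G$ | numbers of classes and of clusters |
| $C_j$, $Y_j$ | the $j$-th cluster and its predominant classes |
| $I$, $O$ | unions of the retained and of the discarded clusters |
| $n_\eta$, $u_\eta$ | numbers of labeled and of unlabeled points in $I$ |
| $r(\mathcal G,S)$ | unnormalized Rademacher complexity |
| $\Gamma_N(\mathcal G,S)$ | uniform deviation minus $2r(\mathcal G,S)$ |

## 2. Penalized multiclass classification with partially labeled data

Let $\mathcal Y=\{1,\dots,K\}$ with $K>2$, and let $n,u\ge2$. The parameters $G$, $\kappa\in\{1,\dots,K\}$, $\eta\ge0$ and $\rho>0$ are fixed before the data are drawn. Samples are counted with multiplicity, a region $U\subseteq\mathcal X$ is identified with $U\times\mathcal Y$, and $\max\emptyset=-\infty$. As usual, all suprema are assumed measurable.

### 2.1 Partitioning the data and selecting clusters

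A clustering algorithm $\mathcal A$ maps a sample $Z$ to a function $\mathcal A_Z:\mathcal X\to\{1,\dots,G\}$. Let $C_1,\dots,C_G$ be the clusters of $\mathcal A_{S_u}$. Let $Y_j$ be a set of at most $\kappa$ classes covering as many labeled examples in $C_j$ as possible. We call the other labeled examples in $C_j$ its *strays*.

A cluster is *retained* if it has at most $n\eta/G$ strays, and *discarded* otherwise. The retained clusters form the set $\mathcal C_\kappa(\eta)$ of MAH. We write $I$ for their union and $O=\mathcal X\setminus I$, and put $n_\eta=|S_\ell\cap I|$ and $u_\eta=|S_u\cap I|$.

### 2.2 Learning objective

For $h$ in a class $\mathcal H\subseteq\mathbb R^{\mathcal X\times\mathcal Y}$, define the margins
$$
m_h(x,y)=h(x,y)-\max_{k\ne y}h(x,k),\qquad
m'_h(x,Y)=\max_{k\in Y}h(x,k)-\max_{k\notin Y}h(x,k).
$$
The risk is $R(h)=\mathcal D(m_h\le0)$. With the ramp loss $\Phi_\rho(z)=\min\{1,\max\{0,1-z/\rho\}\}$, the algorithm minimizes
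$$
\widehat R_\rho(h)=\frac1n\sum_{(x,y)\in S_\ell}\Phi_\rho(m_h(x,y))
+\frac1u\sum_{j\text{ retained}}\ \sum_{x\in S_u\cap C_j}\Phi_\rho(m'_h(x,Y_j)).
$$

## 3. Theoretical study

### 3.1 Stability and bounded differences

For clusterings $A,A'$ and a sample $\tilde Z$ of size $n$, let
$$
\Delta_n(A,A',\tilde Z)=\min_\pi\frac1n\sum_{x\in\tilde Z}\mathbf 1_{A(x)\ne\pi(A'(x))},
\qquad
\Delta(A,A')=\mathbb E_{\tilde Z\sim\mathcal D_{\mathcal X}^n}\,\Delta_n(A,A',\tilde Z),
$$
where $\pi$ ranges over the permutations of $\{1,\dots,G\}$. Composing permutations shows that both satisfy the triangle inequality. MAH assume the *bounded difference property*,
$$
\Delta(\mathcal A_Z,\mathcal A_{Z'})\le L/|Z|\quad\text{for samples }Z,Z'\text{ that differ in one point},\tag{BD}
$$
and *stability*: there is a limit clustering $\mathcal A^\star$ such that
$$
\mathbb E_Z\,\Delta(\mathcal A_Z,\mathcal A^\star)\le L/|Z|.\tag{ST}
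$$
The first lemma and its argument are theirs. We include the proof for completeness.

**Lemma 1.** *Assume (BD) and (ST) under $\mathcal D_{\mathcal X}$, and let $t>0$. With probability at least $1-2e^{-t}$,*
$$
\Delta_n(\mathcal A_{S_u},\mathcal A^\star,S_\ell)\le\frac Lu+\sqrt{t\Big(\frac{L^2}u+\frac1n\Big)}.
$$

MAH define these conditions as properties of the algorithm, with $L$ a universal constant. Accordingly, we call $L$ *universal* if (BD) holds with this $L$ for every distribution on $\mathcal X$. This is a severe restriction.

**Lemma 2.** *If $L$ is universal, $L<u/4$ and $n\ge4$, then all the clusterings $\mathcal A_Z$ with $|Z|=u$ coincide up to renumbering.*

We therefore prove a more general statement that needs (BD) and (ST) only under $\mathcal D_{\mathcal X}$. Fix any clustering $A^\circ$ that does not depend on the data, for instance $\mathcal A^\star$, and put
$$
W_\pi=\{x:\mathcal A_{S_u}(x)\ne\pi(A^\circ(x))\},\qquad
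\varepsilon=\min_\pi\Big[\mathcal D(W_\pi)+\frac{4\,|S_u\cap W_\pi|}u\Big].
$$

### 3.2 Data-dependent bounds

For a function class $\mathcal G$, a finite sample $S$ and independent uniform signs $\sigma_z$, let
$$
r(\mathcal G,S)=\mathbb E_\sigma\sup_{g\in\mathcal G}\sum_{z\in S}\sigma_zg(z).
$$
This is subadditive in $S$. By Jensen's inequality it is also nonnegative and nondecreasing in $S$. With $\mathcal F=\{h(\cdot,y):h\in\mathcal H,\ y\in\mathcal Y\}$, the complexities used by MAH are
$$
\mathfrak R_n^*=\frac2n\sum_{j\text{ retained}}r(\mathcal F,S_\ell\cap C_j),\qquad
\mathfrak R_u^*=\frac2u\sum_{j\text{ retained}}r(\mathcal F,S_u\cap C_j),\qquad
\mathfrak R_n=\frac2n\,r(\mathcal F,S_\ell\cap O).
$$

Now let $\mathcal G$ be a class of $[0,1]$-valued functions that vanish outside a region $U$, and define
$$
\Gamma_N(\mathcal G,S)=\sup_{g\in\mathcal G}\Big[N\,\mathbb E_{\mathcal D}\,g-\sum_{z\in S}g(z)\Big]-2r(\mathcal G,S).
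$$
The parameter $N$ stays fixed when $S$ changes. Adding a point of $U$ to $S$ raises each sum by an amount in $[0,1]$, and raises $r$ by an amount in $[0,\frac12]$. Adding any other point changes nothing. Hence
$$
0\le\Gamma_N(\mathcal G,S)-\Gamma_N(\mathcal G,S\cup\{z\})\le2\cdot\mathbf 1_U(z).\tag{1}
$$
The next two lemmas are consequences of (1). For $t>0$, write $\psi_t(\mu)=\min\{\mu,\sqrt{8\mu t}\}$.

**Lemma 3.** *Fix $U$ and $\mathcal G$. Let $S$ be an i.i.d. sample from $\mathcal D$ whose size is either $N$ or an independent Poisson variable of mean $N$. With probability at least $1-e^{-t}$,*
$$
\Gamma_N(\mathcal G,S)\le\psi_t(N\mathcal D(U)).
$$

The discarded region depends on $S_\ell$ and has up to $2^G$ possible values. Because it grows with the sample, selecting it costs only a factor $2G$.

**Lemma 4.** *Fix the clusters $C_1,\dots,C_G$. For each union $U$ of clusters, fix a class $\mathcal G_U$ of $[0,1]$-valued functions vanishing outside $U$. With probability at least $1-2Ge^{-t}$,*
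$$
\Gamma_n(\mathcal G_O,S_\ell)\le\psi_t(n\mathcal D(O)).
$$

The bound of MAH is
$$
B(h)=\widehat R_\rho(h)+\frac Lu+\frac{2K}\rho(\mathfrak R_u^*+\mathfrak R_n)+\frac{2\kappa}\rho\mathfrak R_n^*
+\frac{7G\log\frac{14G}\delta}{3s_*}+\sqrt{\frac{\log\frac{14}\delta}{t_*}}+9\sqrt{\frac{\log\frac{14KG}\delta}{v_*}},
$$
where
$$
\frac1{s_*}=\frac2{n-1}+\frac1{u-1},\qquad
\frac1{t_*}=\frac{L^2}u+\frac1n,\qquad
\frac1{v_*}=\frac{G\kappa u_\eta}{2u^2}+\frac{G\kappa n_\eta+K(n-n_\eta)}{2n^2}.
$$
We take $s_*$ from their appendix. Their main text multiplies $1/s_*$ by $G$, which gives a weaker bound.

**Theorem 5.** *Assume (BD) and (ST) under $\mathcal D_{\mathcal X}$, and let $0<\delta<1$. With probability at least $1-\delta$, if $\eta\le\Delta_n(\mathcal A_{S_u},\mathcal A^\star,S_\ell)$ then*
$$
R(h)\le B(h)+\varepsilon\qquad\text{for all }h\in\mathcal H.
$$
*If $L$ is universal, the same holds without $\varepsilon$. This is Theorem 3 of MAH.*

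The term $\varepsilon$ also disappears, without universality, if $\mathcal A$ is trained on a separate unlabeled sample of size $u$. Lemma 1 then applies to that sample. In the rest of the proof one conditions on it and takes $A^\circ$ to be the clustering it produces.

## 4. Related works and discussion

The only earlier proof of this bound that we know is that of MAH. We take from it Lemma 1, the distinction between errors among and outside the predominant classes, and the union bound over sets of classes. We do not need its longest part, the single-cluster risk bound (their Lemma 2), or the recombination of those bounds. The empirical Bernstein inequality and the imported multiclass generalization theorem also drop out.

Our tools are classical. Margin bounds by symmetrization and contraction go back to Koltchinskii and Panchenko (2002) and Bartlett and Mendelson (2002). Vector contraction was applied to multiclass losses by Maurer (2016). The functional $\Gamma$ is treated as a single function with bounded differences by, among others, Dupuis et al. (2024). Lemma 3 exploits its one-sidedness through the estimate of Maurer (2003) for nonnegative variables; Wu (2000) has a related inequality for Poisson functionals. Lemma 4 combines Poissonization with the correlation inequality of Harris (1960). Hanneke (2016) uses sets that vary monotonically with the sample for a different purpose.

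Two parts of our proof fill gaps in the original one, which applies bounds for fixed regions to regions chosen from the same sample.

- **The region $O$ depends on $S_\ell$.** Lemma 4 handles this. It is needed only to match the printed $v_*$: Lemma 3 and a plain union bound give the theorem with $2G(n-n_\eta)$ in place of $K(n-n_\eta)$.
- **The clusters depend on $S_u$.** This is the source of $\varepsilon$. Under a single distribution, (BD) and (ST) constrain the clustering only at fresh points, whereas the penalty evaluates it at its own training points. By contrast, the stability notion of Foster et al. (2019) for data-dependent hypothesis sets is imposed at every point.

## 5. A counterexample

We show that $\varepsilon$ cannot be dropped when (BD) holds only under $\mathcal D_{\mathcal X}$, even if (ST) holds for every distribution. Take $n$ large and
$$
u=n,\quad K=n+2,\quad G=2,\quad\kappa=\rho=1,\quad\eta=1/n,\quad L=2,\quad\delta=1/20.
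$$

**Data.** Let $\mathcal X=[0,1]\cup\{2\}$. With probability $1-1/n$, $x$ is uniform on $[0,1]$ and $y=1$. Otherwise $x=2$ and $y$ is uniform on $\{1,2\}$.

**Clustering.** If $Z$ consists of exactly $n$ points, all distinct and in $[0,1]$, then $\mathcal A_Z$ puts $Z\cup\{2\}$ in cluster 2 and the rest in cluster 1. Otherwise $\mathcal A_Z\equiv1$. The limit is $\mathcal A^\star\equiv1$.

Any two outputs agree almost everywhere on $[0,1]$, so (BD) holds under $\mathcal D_{\mathcal X}$. Among any $n+1$ points, at most two are sent to cluster 2 by the clustering trained on the other $n$. Indeed, such a point is either the only occurrence of $2$ or a member of the only repeated pair. By exchangeability, $\mathbb E\Delta(\mathcal A_Z,\mathcal A^\star)\le2/(n+1)$ for $|Z|=n$. So (ST) holds for every distribution.

**Hypotheses.** For each $n$-point set $V\subset(0,1)$, the class $\mathcal H$ contains one function $h_V$. Its score for class 1 is $\mathbf 1_{[0,1]}$. Its other $n+1$ scores are twice the indicators of the open intervals into which $V$ cuts $(0,1)$. Every $h_V$ has risk 1, although $m_{h_V}(x,1)=1$ for $x\in V$.

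**Failure of the bound.** Consider the event that $S_u$ avoids the point $2$, while $S_\ell$ contains it with both labels and at most $\log n$ times. Its probability tends to $e^{-1}(1-e^{-1/2})^2>0.056>\delta$. Almost surely on this event:

- We have $\Delta_n(\mathcal A_{S_u},\mathcal A^\star,S_\ell)\ge\eta$. Cluster 1 is retained and cluster 2 is discarded.
- All of $S_u$ lies in cluster 2, so $u_\eta$, $\mathfrak R_u^*$ and the penalty vanish.
- All scores vanish at $2$, so $\mathfrak R_n=0$.
- The class $\mathcal F$ consists of bounded multiples of interval indicators, so $\mathfrak R_n^*=O(n^{-1/2})$ by the maximal inequality for a random walk.
- Every minimizer has $\widehat R_\rho(h)\le(\log n)/n$, as one sees by letting $V$ contain the labeled points of $(0,1)$.

Since also $1/v_*=O((\log n)/n)$, the algorithm's output has $B(h)=O((\log n)/\sqrt n)$, while $R(h)=1$.

## 6. Conclusion

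The bound of MAH follows, with its constants, from a pointwise decomposition of the error and the monotonicity property (1). It holds as printed when the stability constant is universal, or when the clustering is trained on separate data. In general, reusing the unlabeled sample requires a correction, and the disagreement $\varepsilon$ with a fixed clustering suffices.

## Appendix A. Mathematical tools

**(T1) Symmetrization** (see Bartlett and Mendelson, 2002). For an i.i.d. sample $S$ of size $N$ and a class $\mathcal G$ of $[0,1]$-valued functions,
$$
\mathbb E\sup_{g\in\mathcal G}\Big[N\,\mathbb Eg-\sum_{z\in S}g(z)\Big]\le2\,\mathbb E\,r(\mathcal G,S).
$$

**(T2) Vector contraction** (Maurer, 2016, Corollary 4, for a product class). If $S=(x_i)$ and each $\varphi_i:\mathbb R^k\to\mathbb R$ is $\beta$-Lipschitz for the Euclidean norm, then
$$
\mathbb E_\sigma\sup_{f_1,\dots,f_k\in\mathcal F}\sum_i\sigma_i\varphi_i(f_1(x_i),\dots,f_k(x_i))\le\sqrt2\,\beta k\,r(\mathcal F,S).
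$$

**(T3) Bounded differences** (McDiarmid, 1989). Suppose a function of $N$ independent variables changes by at most $\beta$ when one variable changes. Then it exceeds its mean by more than $\beta\sqrt{Nt/2}$ with probability at most $e^{-t}$.

**(T4) Harris's inequality** (Last and Penrose, 2011, Theorem 1.4). For a Poisson process with $\sigma$-finite intensity, let $E$ be an event preserved by adding points and $F$ an event preserved by deleting points. Then $\mathbb P(E\cap F)\le\mathbb P(E)\mathbb P(F)$.

**(T5) Poisson median** (Choi, 1994). A Poisson variable with integer mean $n$ is at most $n$ with probability at least $1/2$.

## Appendix B. Full proofs

### Proof of Lemma 1

By the triangle inequality and (BD), $\phi(Z)=\Delta(\mathcal A_Z,\mathcal A^\star)$ has differences at most $L/u$ on samples of size $u$. By (ST), its mean is at most $L/u$. Given $S_u$, the variable $\Delta_n(\mathcal A_{S_u},\mathcal A^\star,S_\ell)$ has mean $\phi(S_u)$ and differences at most $1/n$. Apply (T3) to both, and use $L\sqrt{t/2u}+\sqrt{t/2n}\le\sqrt{t(L^2/u+1/n)}$. ∎

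### Proof of Lemma 2

It suffices to compare samples $Z,Z'$ that differ in one point. If their partitions differ, some points $x,x'$ are together in one partition and apart in the other. Every permutation then mismatches $x$ or $x'$. Under the uniform distribution on $\{x,x'\}$, with $\xi\sim\mathrm{Bin}(n,\frac12)$,
$$
\Delta(\mathcal A_Z,\mathcal A_{Z'})\ge\frac{\mathbb E\min\{\xi,n-\xi\}}n\ge\frac12-\frac1{2\sqrt n}\ge\frac14>\frac Lu.
$$
The inequality $\Delta>L/u$ survives moving a small mass onto each point of $Z\cup Z'$, which makes $Z$ and $Z'$ possible samples. This contradicts (BD). ∎

### Proof of Lemma 3

Write $\Gamma(S)=\Gamma_N(\mathcal G,S)$ and $\mu=N\mathcal D(U)$. We always have $\Gamma(S)\le\mu$, so we may assume $\mu>0$.

First let $S=(z_1,\dots,z_N)$, and let $\mathbb E_i$ denote expectation given $z_1,\dots,z_i$. By (1),
$$
d_i:=\mathbb E_i\big[\Gamma(S\setminus\{z_i\})-\Gamma(S)\big]\in[0,\,2\cdot\mathbf 1_U(z_i)].
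$$
Since $\Gamma(S\setminus\{z_i\})$ does not involve $z_i$, we have $\mathbb E_i\Gamma(S)-\mathbb E_{i-1}\Gamma(S)=\mathbb E_{i-1}d_i-d_i$. For $s>0$, the inequality $e^{-x}\le1-x+x^2/2$ on $x\ge0$ gives
$$
\mathbb E_{i-1}\,e^{s(\mathbb E_{i-1}d_i-d_i)}\le e^{s^2\mathbb E_{i-1}d_i^2/2}\le e^{2s^2\mathcal D(U)}.
$$
As $\mathbb E\Gamma(S)\le0$ by (T1), it follows that $\mathbb Ee^{s\Gamma(S)}\le e^{2s^2\mu}$. Markov's inequality with $s=\sqrt{t/(2\mu)}$ proves the claim.

For a Poisson sample, apply this result to $M\ge N$ independent points, each drawn from $\mathcal D$ with probability $N/M$ and otherwise equal to a dummy point outside $U$. This changes neither the functional $\Gamma$ nor $\mu$. As $M\to\infty$, the number of genuine points converges in total variation to a Poisson variable of mean $N$. ∎

### Proof of Lemma 4

Let i.i.d. labeled examples arrive at the times of an independent Poisson process of rate 1, and let $S_\ell$ be the first $n$ of them. Let $S(\tau)$ be the examples that have arrived by time $\tau$. Let $O(\tau)$ be the union of the clusters with more than $n\eta/G$ strays in $S(\tau)$. The number of strays of $C_j$ in a sample $S$ is
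$$
\min_{|Y|\le\kappa}\big|\{(x,y)\in S:x\in C_j,\ y\notin Y\}\big|,
$$
which cannot decrease when examples are added. For a nonempty union $U$ of clusters, define the events
$$
E_U=\{O(\tau)=U\text{ for some }\tau\},\qquad
F_U=\{\Gamma_n(\mathcal G_U,S(n))>\psi_t(n\mathcal D(U))\}.
$$
Since $O(\tau)$ grows with $\tau$, at most $G$ of the events $E_U$ occur.

Adding arrivals in $U$ preserves $E_U$. The event $F_U$ depends only on the arrivals in $U$, and by (1) it is preserved by deleting them. Condition on the arrivals outside $U$, which are independent of those in $U$. Then (T4) and Lemma 3 give $\mathbb P(E_U\cap F_U)\le e^{-t}\,\mathbb P(E_U)$, and so
$$
\sum_U\mathbb P(E_U\cap F_U)\le Ge^{-t}.
$$

Suppose the inequality of the lemma fails, which forces $O\ne\emptyset$. If also $|S(n)|\le n$, then $S(n)\subseteq S_\ell$, so $E_O\cap F_O$ occurs by (1). The event $|S(n)|\le n$ is independent of $S_\ell$ and has probability at least $1/2$ by (T5). The failure probability is therefore at most $2Ge^{-t}$. ∎

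### Proof of Theorem 5

**Step 1: three losses.** For $x$ in a retained cluster $C_j$, let
$$
a_h(x,y)=\begin{cases}\Phi_\rho\big(h(x,y)-\max_{k\in Y_j\setminus\{y\}}h(x,k)\big)&\text{if }y\in Y_j,\\[2pt]1&\text{if }y\notin Y_j,\end{cases}
\qquad b_h(x)=\Phi_\rho(m'_h(x,Y_j)).
$$
Set $a_h=b_h=0$ on $O$, and let $c_h=\Phi_\rho(m_h)\mathbf 1_O$. Then
$$
\mathbf 1_{m_h\le0}\le a_h+b_h+c_h.
$$
This is clear on $O$. On a retained $C_j$, $a_h<1$ means that $y$ is the strict winner within $Y_j$, and $b_h<1$ means that this winner beats every class outside $Y_j$.

Moreover, $a_h+c_h\le\Phi_\rho(m_h)$ on $S_\ell$, except at the strays of retained clusters, which number at most $n\eta$. Write $a,b,c$ for the three classes obtained as $h$ ranges over $\mathcal H$. The definition of $\Gamma$ now gives, for every $h$,
$$
R(h)\le\widehat R_\rho(h)+\eta+\frac{2r(a,S_\ell)+2r(c,S_\ell)}n+\frac{2r(b,S_u)}u
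+\frac{\Gamma_n(a,S_\ell)+\Gamma_n(c,S_\ell)}n+\frac{\Gamma_u(b,S_u)}u.\tag{2}
$$

**Step 2: the complexities.** At a given point, each loss is either constant in $h$, or is $\Phi_\rho$ of a difference of maxima over two disjoint sets of scores. It is therefore $(\sqrt2/\rho)$-Lipschitz in the scores. On each retained cluster, $a$ involves at most $\kappa$ fixed scores, while $b$ and $c$ involve at most $K$. Subadditivity of $r$ and (T2) yield
$$
\frac2n\,r(a,S_\ell)\le\frac{2\kappa}\rho\mathfrak R_n^*,\qquad
\frac2u\,r(b,S_u)\le\frac{2K}\rho\mathfrak R_u^*,\qquad
\frac2n\,r(c,S_\ell)\le\frac{2K}\rho\mathfrak R_n.\tag{3}
$$

**Step 3: the good event.** Put $\lambda=\log\frac{14G}\delta$, $\Lambda=\log\frac{14KG}\delta$ and $t=G\kappa\Lambda$. A *plan* assigns to each cluster either the mark "discarded" or a set of at most $\kappa$ classes. A clustering and a plan determine $I$, $a$ and $b$. The number of plans is at most
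$$
(K^\kappa+2)^G\le(2K)^{G\kappa}\le e^t\delta/7.
$$
Let $\pi$ attain the minimum defining $\varepsilon$, and put $W=W_\pi$ and $w=|S_u\cap W|$. Define $I^\circ$ and $b^\circ$ by applying the algorithm's plan to $\pi\circ A^\circ$. After renumbering, this is one of the plans for the fixed clustering $A^\circ$.

Each of the following five statements fails with probability at most $\delta/7$:

1. $\Gamma_n(a,S_\ell)\le\psi_t(n\mathcal D(I))$.
2. $\Gamma_u(b^\circ,S_u)\le\psi_t(u\mathcal D(I^\circ))$.
3. $\Gamma_n(c,S_\ell)\le\psi_\Lambda(n\mathcal D(O))$.
4. $n\mathcal D(C)\le2|S_\ell\cap C|+2\lambda$ for every cluster $C$ of $\mathcal A_{S_u}$, and $u\mathcal D(C)\le2|S_u\cap C|+2\lambda$ for every cluster $C$ of $A^\circ$.
5. $\Delta_n(\mathcal A_{S_u},\mathcal A^\star,S_\ell)\le L/u+\sqrt{\log(14/\delta)/t_*}$.

For statements 1, 3 and the first half of 4, we condition on $S_u$, which fixes the clusters. Statements 1 and 2 are Lemma 3 with a union bound over plans. Statement 3 is Lemma 4, and statement 5 is Lemma 1. For statement 4, a binomial count $M$ of mean $\mu$ satisfies $\mathbb Ee^{-M}\le e^{-(1-1/e)\mu}\le e^{-\mu/2}$. Thus $\mathbb P(\mu>2M+2\lambda)\le e^{-\lambda}$, and there are $2G$ counts. Assume from now on that all five statements hold.

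**Step 4: adding up.** The losses $b_h$ and $b_h^\circ$ agree outside $W$. So (1) gives
$$
\Gamma_u(b,S_u)\le\Gamma_u(b,S_u\setminus W)\le\Gamma_u(b^\circ,S_u\setminus W)+u\mathcal D(W)\le\Gamma_u(b^\circ,S_u)+2w+u\mathcal D(W).
$$
Also $|S_u\cap I^\circ|\le u_\eta+w$. Each $\psi_s$ is nondecreasing and concave with $\psi_s(0)=0$, hence subadditive, so $\psi_s(2M+x)\le4\sqrt{sM}+x$ for $M,x\ge0$. Summing statement 4 over the relevant clusters and substituting in statements 1–3, we get
$$
\begin{aligned}
\Gamma_n(a,S_\ell)&\le4\sqrt{G\kappa\Lambda n_\eta}+2G\lambda,\\
\Gamma_n(c,S_\ell)&\le4\sqrt{\Lambda(n-n_\eta)}+2G\lambda,\\
\Gamma_u(b,S_u)&\le4\sqrt{G\kappa\Lambda u_\eta}+2G\lambda+u\varepsilon.
\end{aligned}
$$
By the Cauchy–Schwarz inequality, the $\Gamma$ terms in (2) add up to at most
$$
4\sqrt{\Big(2+\frac1K\Big)\frac{2\Lambda}{v_*}}+2G\lambda\Big(\frac2n+\frac1u\Big)+\varepsilon
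\ \le\ 9\sqrt{\frac\Lambda{v_*}}+\frac{7G\lambda}{3s_*}+\varepsilon,
$$
since $32(2+1/K)\le81$. Insert this and (3) into (2), and bound $\eta$ by the hypothesis and statement 5. This gives $R(h)\le B(h)+\varepsilon$ for all $h\in\mathcal H$.

**The universal case.** If $\min\{n,u\}\le7$, the term of $B(h)$ containing $s_*$ exceeds 1. If $u\ge8$ and $L\ge u/4$, the term containing $t_*$ exceeds 1. In both cases $R(h)\le B(h)$ is trivial. Otherwise Lemma 2 applies, and taking $A^\circ=\mathcal A_Z$ for any fixed $Z\in\mathcal X^u$ gives $\varepsilon=0$. ∎
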